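\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SD}{\mathsf{SD}}
\newcommand{\Share}{\mathsf{Share}}
\newcommand{\Recst}{\mathsf{Recst}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Threshold Secret Sharing with Constant-Size Shares\\ and Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Shamir's scheme, each of the $N$ players holds about $\log N$ bits even when the secret is a single bit. For perfect schemes with a nontrivial threshold this is unavoidable. Lin, Cheraghchi, Guruswami, Safavi-Naini and Wang showed that small statistical errors permit one-bit shares, provided that the privacy threshold $t$ and the reconstruction threshold $r$ differ by a constant fraction of $N$.

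We show that the dependence on $N$ can be removed from the share size and from the gap $g=r-t$ at the same time. For $t=\Omega(N)$ and every $g\geq 1$, we give an explicit scheme for $\ell$-bit secrets with privacy and reconstruction error $\eps$ whose shares have $O(1+(\ell+\log(1/\eps))/g)$ bits. It needs no setup and is secure against adaptive adversaries. The share size is optimal up to a constant factor whenever $\log(1/\eps)\leq g\log((N-t)/g)$. In particular, for fixed $\ell$ and $\eps$, an exact threshold ($g=1$) is achievable with shares of constant size.

We then determine the optimal share size for every exact threshold $1\leq t\leq N-\sqrt N$ and every $\eps\leq 1/10$, with no restriction on running time. It is
\[
\Theta\Big(\ell+\min\Big\{\log N,\ \log\frac1\eps\Big\}+\min\Big\{\log t,\ \frac{\log\log N}{t}\Big\}\Big)
\]
for both adaptive and non-adaptive adversaries. For fixed $\ell$ and $\eps$, the most expensive threshold therefore costs $\Theta(\log\log\log N)$ bits. Finally, when $N-t$ is bounded, we show that one bit can be shared with constant-size shares, \emph{perfect} privacy, and any fixed positive reconstruction error.
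\end{abstract}

\section{Introduction}

A secret sharing scheme \cite{Bla79,Sha79} encodes an $\ell$-bit secret into $N$ shares of $b$ bits each, so that any $t$ shares hide the secret and any $r$ shares determine it. The difference $g=r-t$ is the \emph{gap}. Schemes with $g=1$ are \emph{threshold} schemes, and those with a larger gap are \emph{ramp} schemes. Shamir's threshold scheme has $b=\max\{\ell,\lceil\log(N+1)\rceil\}$.

When privacy and reconstruction are perfect, two bounds limit the share size. The first is $gb\geq\ell$. The second holds even for a one-bit secret: for $1\leq t<r<N$,
\begin{equation}\label{eq:perfect}
2^b\geq \frac{N-t+1}{g}\qquad\text{and}\qquad 2^b\geq\frac{r+1}{g}.
\end{equation}
The left inequality is due to Kilian and Nisan for $g=1$ and to Cascudo, Cramer and Xing in general \cite{CCX13}. The right one is due to Bogdanov, Guo and Komargodski \cite{BGK20}. So a perfect scheme with $g=1$ has shares of $\Omega(\log N)$ bits, and one with constant-size shares has a gap of $\Omega(N)$.

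Lin, Cheraghchi, Guruswami, Safavi-Naini and Wang \cite{LCGSW19} showed that (\ref{eq:perfect}) fails once small errors are allowed in privacy and reconstruction. Their schemes have one-bit shares and gap $\gamma N$ for any constant $\gamma>0$. They asked for bounds and optimal constructions at finite length. This leads to the following question: \emph{If an error $\eps$ is allowed, must either the share size or the gap grow with the number of players?}

We show that for fixed $\ell$ and $\eps$ the answer is no for all $t\geq\log\log N$, even against adaptive adversaries. For smaller thresholds a dependence on $N$ remains, and for $g=1$ we determine it up to a constant factor.

\subsection{Related work}

Perfect ramp schemes with constant-size shares and linear gap can be built from algebraic geometry codes \cite{CC06} and from random codes \cite{CCGHV07}. Near-threshold schemes with fast algorithms appear in \cite{CDDFS15,ANP23}. Binary shares with imperfect reconstruction were studied in \cite{BIVW16}. The model that we use is that of \cite{LCGSW19}, whose adaptive construction was improved in \cite{LCGSW19b}. Two other ways around (\ref{eq:perfect}) change the privacy requirement. Beimel and Franklin \cite{BF07} ask only that no secret can be ruled out, and Applebaum and Kachlon \cite{AK24} consider randomly chosen coalitions.

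It is folklore that a random linear code behaves like an MDS code, up to a small additive loss, on any \emph{fixed} set of coordinates. Given a public random matrix, this yields a scheme with a small gap against non-adaptive adversaries. The argument says nothing about an adversary who learns the matrix before choosing which shares to read.

Adaptive adversaries are handled in \cite{LCGSW19} with affine extractors; see \cite{Li23,DG26} for recent constructions of these. An affine extractor on $K$ bits needs entropy $\Omega(\log K)$, so even an optimal one leaves a logarithmic dependence on $N$. A closely related notion is that of an adaptive exposure-resilient function \cite{DSS01}. Reshef and Vadhan \cite{RV13} showed that such functions exist when about $\log\log K$ input bits stay hidden, and asked whether fewer bits suffice.

\subsection{Our contributions}

A scheme has \emph{error $\eps$} if every fixed set of $r$ shares recovers the secret with probability at least $1-\eps$, and $t$ shares distinguish two secrets with advantage at most $\eps$ (Definition~\ref{def:sss}). All error parameters lie in $(0,1/10]$, except for the privacy error $0$ of a perfectly private scheme. Our first result covers linear thresholds, the setting of \cite{LCGSW19}.

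\begin{theorem}\label{thm:explicit}
Fix $\tau>0$. For all $\tau N\leq t<r\leq N$ and all $\ell,\eps$, there is an explicit adaptively secure scheme with error $\eps$ and share size
\[
b=O_\tau\Big(1+\frac{\ell+\log(1/\eps)}{g}\Big).
\]
Its algorithms run in time $\mathrm{poly}(N,\ell,\log(1/\eps))$. If $\log(1/\eps)\leq g\log((N-t)/g)$, then this share size is optimal up to a constant factor, even among inefficient and non-adaptively secure schemes.
\end{theorem}

At one extreme, Theorem~\ref{thm:explicit} gives exact threshold schemes with shares of $O(\ell+\log(1/\eps))$ bits. At the other, it gives constant-size shares with gap $\ell+\lceil\log(1/\eps)\rceil$. For a one-bit secret, any gap $\omega(\log N)$ thus allows constant-size shares and negligible error. Our constant is larger than one bit, and we do not optimize the coding rate.

Our second result covers all exact thresholds. Put
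\[
\mu(N,t)=\min\Big\{\log t,\ \frac{\log\log N}{t}\Big\}.
\]

\begin{theorem}\label{thm:all}
Let $1\leq t<N$ and $r=t+1$. There is an adaptively secure scheme, not necessarily efficient, with error $\eps$ and share size
\[
O\big(\ell+\min\{\log N,\log(1/\eps)\}+\mu(N,t)\big).
\]
Every non-adaptively secure scheme with error $\eps$ has share size
\[
\Omega\big(\ell+\min\{\log (N-t),\log(1/\eps)\}+\mu(N,t)\big).
\]
\end{theorem}

The two bounds match whenever $N-t\geq\sqrt N$, and they match for all $t$ when $\eps$ is fixed. For fixed $\ell$ and $\eps$, the optimal share size is constant for bounded $t$, rises to a maximum of $\Theta(\log\log\log N)$, and is constant again for all $t\geq\log\log N$. On the other hand, for negligible $\eps$ and $N-t\geq\sqrt N$, Shamir's scheme is optimal up to a constant factor.

Our last result shows that for high thresholds, privacy need not be relaxed at all.

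\begin{theorem}\label{thm:perfect}
For a one-bit secret, the following \emph{perfectly private} schemes exist. They are not necessarily efficient.
\begin{enumerate}
\item For all $1\leq t<N$ and $r=t+1$, a scheme with reconstruction error $\delta$ and share size $O(\log(\min\{t,N-t\}/\delta))$.
\item For all $k\geq1$ and $N\geq 32k+2$, a scheme with $t=N-32k-1$, $r=N-k$, reconstruction error $2^{-k}$, and $32$-bit shares.
\end{enumerate}
\end{theorem}

So the right inequality in (\ref{eq:perfect}) depends on perfect reconstruction. Taking $k=\lceil\log^2N\rceil$ shows that it fails by a factor of $N^{1-o(1)}$ even with perfect privacy and negligible reconstruction error.

\subsection{Our approach and techniques}

In our main construction, the dealer picks a random $x\in\FF_2^K$ and distributes it with a random linear code. The secret is masked by $F(x)$ for a nonlinear function $F$. The descriptions of the code and of $F$ are stored in the shares as control information, as in \cite{GS16,LCGSW19}. We assume that the adversary knows all of the control information.

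An adaptive adversary is then a parity decision tree on $x$ that stops when $D$ dimensions are left. We want $D$ to be independent of $K$, so we cannot ask $F$ to be balanced on every leaf. It suffices for $F$ to be balanced on the average leaf. A node of dimension $j$ can be split in fewer than $2^j$ ways, however large $K$ is, and most nodes are near the leaves. Hence a tree is described by $O(D)$ bits \emph{per leaf}, and a random function defeats all trees at once.

A random function is too large to store in the shares. We therefore cut the tree where each subtree has about $n/D$ leaves, with $n$ the number of available queries. There are $2^{O(n)}$ possible nodes at that depth and $2^{O(n)}$ subtrees below each. A small-bias function with a seed of $O(n)$ bits survives this union bound, and the seed fits in the shares. Limited independence was combined with a union bound over sources in \cite{TV00,DSS01}. Here the union bound ranges over subtrees, which removes the dependence on $N$.

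The term $\log(1/\eps)$ in our lower bounds comes from a quantitative form of the Kilian--Nisan argument. For the term $\mu(N,t)$, we alternate the pigeonhole principle with the conditioning method of \cite{Mon08,RT12}. This finds a few players whose shares are conditionally almost i.i.d. One of these shares can then be forged by copying another, which is an instance of sample amplification \cite{AGSV20}.

For perfect privacy, we add up randomly signed translates of a radial function whose marginals vanish exactly. The outer part of this function may carry most of its $\ell_1$ norm, but it has small $\ell_2$ norm and so nearly cancels in the sum. This is the familiar $\ell_1+\ell_2$ behaviour of sums of independent random variables \cite{JS89}. What remains is concentrated on a sparse union of Hamming spheres and can be decoded after erasures.

\subsection{Organization of the paper}

Section~\ref{sec:pre} collects the tools that we need. Section~\ref{sec:model} defines the model and proves the lower bounds. Sections~\ref{sec:explicit}, \ref{sec:all} and~\ref{sec:perfect} give the constructions for Theorems~\ref{thm:explicit}, \ref{thm:all} and~\ref{thm:perfect}. Section~\ref{sec:conclusion} lists open questions.

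\section{Preliminaries and definitions}\label{sec:pre}

Logarithms are to base $2$. We write $\SD$ for statistical distance, $\mathsf H$ for entropy, $\mathsf I$ for mutual information, and $x_A$ for the restriction of a vector $x$ to a set $A$.

A uniformly random $m\times K$ Toeplitz matrix $G$ over $\FF_2$ is described by $m+K-1$ bits. For every fixed $x\neq0$, the vector $Gx$ is uniform. We also use two standard explicit constructions.

\begin{lemma}[\cite{NN93,AGHP92}]\label{lem:bias}
For every $L\geq1$ and $\beta\in(0,1/2]$, there is a map from $O(\log(L/\beta))$ bits to $\FF_2^L$, computable in time $\mathrm{poly}(L,\log(1/\beta))$, whose output $y$ on a uniform seed satisfies $|\EE(-1)^{\langle v,y\rangle}|\leq\beta$ for all $v\neq0$.
\end{lemma}

\begin{lemma}[\cite{ABNNR92}]\label{lem:code}
For every $\tau>0$ there is a constant $A$ and a polynomial-time constructible family of $\FF_2$-linear maps $\FF_2^N\to(\FF_2^A)^N$ such that any $\tau N$ or more output symbols determine the input.
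\end{lemma}

The input can be recovered by Gaussian elimination. Encoding block by block, we can store $L$ bits using $A\lceil L/N\rceil$ bits per symbol.

\begin{definition}
Let $V\subseteq\FF_2^K$ be an affine subspace of dimension at least $D$. A \emph{$D$-tree on $V$} has root $V$. If $\dim V=D$, the root is a leaf. Otherwise $V$ is split into two halves by a linear form that is not constant on $V$, and each half is the root of a $D$-tree. We identify trees that have the same nodes.

A function $F\colon\FF_2^K\to\FF_2^\ell$ is \emph{$\kappa$-balanced} on such a tree if for every nonzero $\alpha\in\FF_2^\ell$,
\begin{equation}\label{eq:balanced}
\sum_{\text{leaves }L}\Big|\sum_{x\in L}(-1)^{\langle\alpha,F(x)\rangle}\Big|\leq 2^{-\kappa}|V|.
\end{equation}
\end{definition}

\section{Statistical secret sharing schemes}\label{sec:model}

The following is the model of \cite{LCGSW19}, stated for $b$-bit shares and finite $N$.

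\begin{definition}\label{def:sss}
An \emph{$(\eps,\delta)$-scheme} with thresholds $(t,r)$ and share size $b$ consists of a randomized map $\Share\colon\zo^\ell\to(\zo^b)^N$ and functions $\Recst_R$, one for each $R\subseteq[N]$ of size $r$, with the following properties.
\begin{itemize}
\item Reconstruction: for every secret $s$ and every $R$, we have $\Pr[\Recst_R(\Share(s)_R)=s]\geq1-\delta$.
\item Privacy, in one of two forms:
\begin{itemize}
\item Non-adaptive: $\SD(\Share(s_0)_T;\Share(s_1)_T)\leq\eps$ for all secrets $s_0,s_1$ and all $|T|\leq t$.
\item Adaptive: the same bound holds for the view of every computationally unbounded adversary that reads at most $t$ shares, choosing each one after seeing the previous ones.
\end{itemize}
\end{itemize}
A scheme \emph{with error $\eps$} is an $(\eps,\eps)$-scheme. A scheme is \emph{perfectly private} if $\eps=0$.
\end{definition}

The dealer and the players have no common randomness, and $R$ does not depend on the shares. When $\eps=0$, the two forms of privacy coincide.

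In the rest of this section, $q=2^b$, and we consider a non-adaptively secure scheme with $t\geq1$ and error $\eps\leq1/10$.

\begin{lemma}\label{lem:lower}
We have $gb\geq\ell-1$ and
\[
b+2\geq\min\Big\{\log\frac{N-t+1}{g},\ \frac{\log(1/(2\eps))}{g+1}\Big\}.
\]
\end{lemma}

\begin{proof}
Fix sets $T\subset R$ of sizes $t$ and $r$. Given the shares in $T$, list the outputs of $\Recst_R$ over all $q^g$ values of the other shares in $R$. When $s$ is shared, the list contains $s$ with probability at least $1-\eps$. By privacy, when a fixed $s_0$ is shared, it contains each $s$ with probability at least $1-2\eps$. Hence $q^g\geq(1-2\eps)2^\ell$. This gives the first bound, and also $b\geq1$.

For the second bound, put $n=N-t+1$. We may assume $n\geq4qg$. Let $\nu_0,\nu_1$ be the share distributions of two distinct secrets, and use the same symbols for their marginals. Fix a set $T$ of size $t-1$. For a value $y$ of the shares in $T$, put $m(y)=\max\{\nu_0(y),\nu_1(y)\}$, and ignore those $y$ with $m(y)=0$. On pairs of share vectors with $x_T=x'_T=y$, define
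\[
\nu(x,x')=\nu_0(x)\nu_1(x')/m(y).
\]
The two marginals of $\nu$ are at most $\nu_0$ and $\nu_1$. If $x_R=x'_R$, then $\Recst_R$ errs on one of the two vectors. Therefore
\begin{equation}\label{eq:collision}
\nu(x_R=x'_R)\leq2\eps\quad\text{whenever }|R|=r.
\end{equation}
Now fix $i\notin T$ and let $v$ range over the values of share $i$. Cauchy--Schwarz and privacy for $T\cup\{i\}$ give
\[
\nu(x_i=x_i')=\sum_{y,v}\frac{\nu_0(y,v)\nu_1(y,v)}{m(y)}
\geq\frac{\big(\sum_{y,v}\min\{\nu_0(y,v),\nu_1(y,v)\}\big)^2}{q\sum_ym(y)}
\geq\frac{(1-\eps)^2}{q(1+\eps)}\geq\frac1{2q}.
\]
Let $A$ count the coordinates outside $T$ on which $x$ and $x'$ agree. Complete $\nu$ to a probability measure by adding a point at which $A=0$. Then $\EE A\geq n/(2q)$. Form $R$ by adding $g+1$ random players to $T$. By (\ref{eq:collision}) and Jensen's inequality,
\[
2\eps\geq\EE\Big(\frac{\max\{A-g,0\}}{n}\Big)^{g+1}\geq\Big(\frac1{2q}-\frac gn\Big)^{g+1}\geq(4q)^{-(g+1)}.\qedhere
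\]
\end{proof}

Since $b\geq1$, Lemma~\ref{lem:lower} yields
\begin{equation}\label{eq:lower}
b=\Omega\Big(1+\frac\ell g+\min\Big\{\log\frac{N-t}g,\ \frac{\log(1/\eps)}g\Big\}\Big).
\end{equation}
The next bound can grow with $N$ even when the error is fixed.

\begin{lemma}\label{lem:small}
If $r=t+1$, then $b=\Omega(\mu(N,t))$.
\end{lemma}

We first isolate the forging step.

\begin{claim}\label{claim:copy}
Let $Y_1,\dots,Y_u$, with $u\geq2$, be i.i.d.\ with law $p$ on a set of size $q$. Pick a uniform ordered pair $i\neq j$, and let $Y'$ be $Y$ with $Y_j$ overwritten by $Y_i$. Then $\SD(Y;Y')\leq\frac12\big(q/\binom u2\big)^{1/2}$.
\end{claim}

\begin{proof}
The density of $Y'$ with respect to the law of $Y$ is the average of $h(y_i,y_j)=\mathbf 1[y_i=y_j]/p(y_i)$ over all unordered pairs. The variable $h(Y_i,Y_j)$ has second moment at most $q$, and it has conditional mean $1$ given either argument. So the terms for distinct pairs are uncorrelated, and the density has variance at most $q/\binom u2$. The claim follows by Cauchy--Schwarz.
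\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Put
\[
u=10q,\qquad\gamma=\frac1{400u},\qquad J=\frac b\gamma,\qquad\Gamma=(10uq+1)^{2q^{t+uJ+1}}.
\]
If $t<uJ$, then $\log t=O(b)$ and we are done. So let $t\geq uJ$. We will show that $N<t+u(2\Gamma)^{J+1}$. This implies $\log\log N=O(b(t+uJ))=O(bt)$, as required. Suppose for contradiction that $N\geq t+u(2\Gamma)^{J+1}$.

Let $S$ be uniform on two distinct secrets, and let $X=\Share(S)$. Fix a set $T_0$ of $r-u$ players. We maintain a set $P$, initially empty, and a pool of candidates, initially $[N]\setminus T_0$. Write $Z=(S,X_{T_0},X_P)$. Each round has two steps.
\begin{enumerate}
\item Classify each candidate $i$ by the numbers $\Pr[X_i=v\mid Z=z]$, for all $v$ and all $z$ in the support of $Z$, rounded down to multiples of $1/(10uq)$. Keep only a largest class.
\item Greedily choose distinct candidates $i_1,i_2,\dots$ such that $\mathsf I(X_{i_j};X_{i_1},\dots,X_{i_{j-1}}\mid Z)\leq\gamma$. If $u$ are found, stop. Otherwise the round fails, and we move the chosen candidates from the pool to $P$.
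\end{enumerate}
A failed round lowers $\mathsf H(X_i\mid Z)$ by more than $\gamma$ for every remaining candidate $i$. These entropies start at no more than $b=J\gamma$. So fewer than $J$ rounds fail, provided that the pool does not run out.

During the first $J+1$ rounds we have $|P|\leq uJ$. Thus $Z$ takes at most $2q^{t+uJ}$ values, and there are at most $\Gamma$ classes. A failed round turns a pool of size $n\geq2\Gamma u$ into one of size at least $n/\Gamma-u\geq n/(2\Gamma)$. By our assumption on $N$, the pool does not run out. The process therefore stops with a set $U=\{i_1,\dots,i_u\}$.

Let $Y$ be a vector of $u$ variables which, given $Z$, are i.i.d.\ with the conditional law of $X_{i_1}$. By Step~2, the chain rule and Pinsker's inequality, making the coordinates of $X_U$ conditionally independent changes the law of $(Z,X_U)$ by at most $\sqrt{u\gamma}=1/20$. By Step~1, each conditional marginal is within $1/(20u)$ of that of $X_{i_1}$. Hence
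\[
\SD\big((Z,X_U);(Z,Y)\big)\leq1/10.
\]
Obtain $X'_U$ from $X_U$ by overwriting one coordinate as in Claim~\ref{claim:copy}. For $u=10q$, the bound in the claim is below $1/10$. The triangle inequality then gives $\SD((Z,X_U);(Z,X'_U))\leq3/10$.

Since $Z$ includes $S$ and $X_{T_0}$, reconstruction from $(X_{T_0},X'_U)$ returns $S$ with probability at least $1-\eps-3/10\geq0.6$. But once the random pair is fixed, this input is a function of $t$ shares. By privacy, the probability is at most $(1+\eps)/2\leq0.55$, a contradiction.
\end{proof}

\section{Explicit secret sharing against adaptive adversaries}\label{sec:explicit}

In this section and the next we use the parameters
\begin{equation}\label{eq:params}
\lambda=\lceil\log(16/\eps)\rceil,\quad\kappa=\ell+\lambda,\quad D=4\kappa+6,\quad a=\Big\lceil\frac{D+\lambda}g\Big\rceil,\quad K=at+D.
\end{equation}
They satisfy $K\leq ar-\lambda$. For an $aN\times K$ matrix $G$, let $G_i$ be its $i$th block of $a$ rows, and let $G_R$ consist of the blocks indexed by $R$.

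The construction rests on the following lemma. Note that the leaf dimension $D$ depends on neither $K$ nor $M$.

\begin{lemma}\label{lem:family}
Let $1\leq\ell\leq\kappa$ and $D=4\kappa+6$. Let $M$ be a power of two, and let $K\geq D+\log M$. There is a family of functions $F_w\colon\FF_2^K\to\FF_2^\ell$, with seed length $O(\kappa M+\log K)$ and evaluation time $\mathrm{poly}(K,M)$, that has the following property.

Let $\cV$ be any collection of at most $2^{2\kappa M}$ affine subspaces of dimension $D+\log M$. With probability at least $1-2^{-\kappa M}$ over $w$, the function $F_w$ is $\kappa$-balanced on every $D$-tree on every $V\in\cV$.
\end{lemma}

\begin{proof}
Put $k=8M$ and $\beta=2^{-4DM}$. Identify $\FF_2^K$ with the field of size $2^K$, and view
\[
\phi(x)=(1,x,x^2,\dots,x^{k-1})
\]
as a vector in $\FF_2^{kK}$. Using Lemma~\ref{lem:bias}, expand $w$ to a $\beta$-biased string $y=(y_1,\dots,y_\ell)\in(\FF_2^{kK})^\ell$. Define
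\[
F_w(x)=\big(\langle y_1,\phi(x)\rangle,\dots,\langle y_\ell,\phi(x)\rangle\big).
\]
The seed length and running time are as claimed.

By the Vandermonde determinant, $\sum_{x\in B}\phi(x)\neq0$ for every nonempty set $B$ of at most $k$ points. For such $B$ and any $\alpha\neq0$, the sum $\sum_{x\in B}\langle\alpha,F_w(x)\rangle$ is a nonzero linear form in $y$. So it has bias at most $\beta$.

We now count trees. Put $m=D+\log M$. A $D$-tree on an $m$-dimensional space has $2^{m-j}$ nodes of dimension $j$, and each can be split in fewer than $2^j$ ways. The logarithm of the number of trees is therefore at most
\[
\sum_{j=D+1}^mj2^{m-j}\leq(D+2)M.
\]
A \emph{test} consists of a space $V\in\cV$, a $D$-tree on $V$, a sign for each of its $M$ leaves, and a nonzero $\alpha$. There are at most $2^{(3\kappa+D+3)M}$ tests. For a given test, let $\sigma(x)$ be the sign of the leaf containing $x$, and put
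\[
\Delta=\frac1{|V|}\sum_{x\in V}\sigma(x)(-1)^{\langle\alpha,F_w(x)\rangle}.
\]
If (\ref{eq:balanced}) fails for some tree, then $\Delta>2^{-\kappa}$ for some test.

Expand $\Delta^k$ as an average over $k$-tuples of points. At most $(k|V|)^{k/2}$ tuples contain every point an even number of times. Each other tuple contributes at most $\beta$ in expectation. Since $|V|=2^DM$,
\[
\EE\Delta^k\leq(k/|V|)^{k/2}+\beta\leq2\cdot2^{(12-4D)M}.
\]
Since $k$ is even, Markov's inequality gives $\Pr[\Delta>2^{-\kappa}]\leq2\cdot2^{(8\kappa+12-4D)M}$. A union bound over all tests gives failure probability at most
\[
2\cdot2^{(11\kappa+15-3D)M}=2\cdot2^{-(\kappa+3)M}\leq2^{-\kappa M}.\qedhere
\]
\end{proof}

Balance implies privacy for every pair of secrets, even if the adversary sees the masked secret before making any query.

\begin{lemma}\label{lem:mask}
Let $\Lambda$ be a set of linear forms that spans the dual of $\FF_2^K$. Suppose that $F$ is $\kappa$-balanced on every $D$-tree on $\FF_2^K$ whose splits use forms in $\Lambda$. Let $x$ be uniform. Consider an adversary that receives $c=s+F(x)$ and then adaptively queries at most $K-D$ forms from $\Lambda$ at $x$. Its views for any two secrets are $2^{\ell-\kappa}$-close.
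\end{lemma}

\begin{proof}
We may assume that the adversary is deterministic. For each $c$, its strategy is a decision tree. Delete the queries whose answers are already determined. Every leaf now has dimension at least $D$, so further queries from $\Lambda$ extend the tree to a $D$-tree $\cT_c$. The view is a function of $c$ and of the leaf $L$ of $\cT_c$ that contains $x$. For the secret $s$, the pair $(c,L)$ has probability
\[
2^{-K-\ell}\sum_{\alpha\in\FF_2^\ell}(-1)^{\langle\alpha,c+s\rangle}\sum_{x\in L}(-1)^{\langle\alpha,F(x)\rangle}.
\]
The term $\alpha=0$ does not depend on $s$. By (\ref{eq:balanced}), the statistical distance for two secrets is at most
\[
2^{-K-\ell}\sum_c\sum_{\alpha\neq0}\ \sum_{\text{leaves }L\text{ of }\cT_c}\Big|\sum_{x\in L}(-1)^{\langle\alpha,F(x)\rangle}\Big|\leq2^{\ell-\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
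Optimality follows from (\ref{eq:lower}). For the construction, we may assume $t\geq\log(4N)$. Otherwise $N$ is bounded in terms of $\tau$, and Shamir's scheme suffices.

Put $n=aN+K$, so that $\kappa<n\leq2aN$. Let $M$ be the power of two with $n\leq\kappa M<2n$. Then
\[
\log M\leq\log(4aN)\leq(a-1)+t\leq at=K-D,
\]
so Lemma~\ref{lem:family} provides a family $F_w$ with seed length $O(n)$.

To share $s$, the dealer independently picks a uniform $aN\times K$ Toeplitz matrix $G$, a uniform seed $w$, and a uniform $x\in\FF_2^K$. It encodes the control string $(G,w,s+F_w(x))$ into symbols $z_1,\dots,z_N$ using Lemma~\ref{lem:code}, and sets
\[
\Share(s)_i=(z_i,\ G_ix).
\]
The control string has $O(aN)$ bits. So the share size is $O_\tau(a)$, as claimed.

\emph{Reconstruction.} A set $R$ of $r\geq\tau N$ players recovers the control string and knows $G_Rx$. A union bound over nonzero vectors shows that $G_R$ is injective except with probability $2^{K-ar}\leq2^{-\lambda}$. When it is injective, the players solve for $x$ and remove the mask. All steps take polynomial time.

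\emph{Privacy.} Give the adversary the whole control string at the start, so that it can compute every $z_i$ itself. Fix $G$, and let $\Lambda$ consist of the rows of $G$ and the $K$ coordinate forms. Let $\cV$ be the collection of affine subspaces of dimension $D+\log M$ that are obtained by fixing the values of some forms in $\Lambda$. Then $|\cV|\leq3^n\leq2^{2\kappa M}$.

Suppose that $w$ satisfies the conclusion of Lemma~\ref{lem:family} for $\cV$. Consider any $D$-tree on $\FF_2^K$ that uses forms in $\Lambda$. Its nodes of dimension $D+\log M$ belong to $\cV$ and partition $\FF_2^K$. Summing (\ref{eq:balanced}) over the subtrees rooted at these nodes shows that $F_w$ is $\kappa$-balanced on the whole tree. Reading $t$ shares amounts to $at=K-D$ queries from $\Lambda$, so Lemma~\ref{lem:mask} applies. The pair $(G,w)$ is independent of $s$ and $x$. Hence the privacy error is at most $2^{-\kappa M}+2^{\ell-\kappa}\leq2^{1-\lambda}\leq\eps$.
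\end{proof}

\section{Secret sharing for arbitrary thresholds}\label{sec:all}

When $t$ is much smaller than $N$, the control string above does not fit in $r$ shares. We fix $F$ once and for all, and we draw the matrix from a short list, in the manner of Newman's theorem \cite{New91}.

\begin{lemma}\label{lem:list}
For all $1\leq t<N$ and $r=t+1$, there is an adaptively secure scheme with error $\eps$ and share size $O(\ell+\log(1/\eps)+(\log\log N)/t)$.
\end{lemma}

\begin{proof}
Use the parameters (\ref{eq:params}) with $g=1$. Lemma~\ref{lem:family}, with $M=2^{K-D}$ and $\cV=\{\FF_2^K\}$, gives a function $F$ that is $\kappa$-balanced on \emph{all} $D$-trees on $\FF_2^K$. Put
\[
W=\lceil r\log N/\eps\rceil,\qquad a'=\lceil\log(16W/\eps)/r\rceil.
\]
For each $j\in[W]$, independently choose a uniform $aN\times K$ matrix $G^j$ and a uniform label $z^j\in(\zo^{a'})^N$.

For a set $R$ of size $r$, call $j$ \emph{bad} if $G^j_R$ is not injective, or if $z^j_R=z^{j'}_R$ for some $j'<j$. Given all earlier choices, $j$ is bad with probability at most $2^{-\lambda}+W2^{-a'r}\leq\eps/8$. By the Chernoff bound, at least $\eps W$ indices are bad with probability at most $(e/8)^{\eps W}<N^{-r}$. We can therefore fix the choices so that every $R$ has fewer than $\eps W$ bad indices.

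To share $s$, pick $j\in[W]$ and $x\in\FF_2^K$ uniformly, and set
\[
\Share(s)_i=\big(z^j_i,\ G^j_ix,\ s+F(x)\big).
\]
The players in $R$ take the least index whose label matches theirs. If $j$ is not bad, they find $j$, then $x$, and then $s$. For privacy, reveal $j$ to the adversary and apply Lemma~\ref{lem:mask} with $\Lambda$ the set of all linear forms. The share size is $a'+a+\ell$, which has the claimed order.
\end{proof}

For very small $t$, it is cheaper to use the following folklore variant of Shamir's scheme.

\begin{lemma}\label{lem:points}
For all $1\leq t<N$ and $r=t+1$, there is a perfectly private scheme with reconstruction error $\delta$ and share size $O(\ell+\log(t/\delta))$.
\end{lemma}

\begin{proof}
Work in the smallest binary field with more than $\max\{2^\ell,r^2/\delta\}$ elements. Choose a uniform polynomial $f$ of degree at most $t$ with $f(0)=s$. Player $i$ receives $(p_i,f(p_i))$, where the $p_i$ are independent uniform nonzero points. For any choice of the points, $t$ shares reveal nothing about $s$. The points of a fixed set of $r$ players are distinct except with probability at most $\delta$.
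\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The lower bound follows from (\ref{eq:lower}) and Lemma~\ref{lem:small}. For the upper bound, use Shamir's scheme if $\eps\leq1/N$. Otherwise use the better of Lemmas~\ref{lem:list} and~\ref{lem:points}.
\end{proof}

For $t\geq\log\log N$ we have $\mu(N,t)\leq1$, and for smaller $t$ we have $\mu(N,t)\leq\log\log\log N$. The latter order is attained at $t=\lceil\sqrt{\log\log N}\rceil$. This gives the worst-case bound stated in the introduction.

\begin{remark}
The function $F$ in the proof of Lemma~\ref{lem:list} is an adaptive exposure-resilient function. By the calculation in Lemma~\ref{lem:mask}, its output stays $\eps$-close to uniform after an adversary adaptively reads all but $D=4\ell+O(\log(1/\eps))$ input bits. Such a function exists for every input length $K\geq D$. This gives a positive answer to \cite[Open Question~2]{RV13}.
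\end{remark}

\section{Secret sharing with perfect privacy}\label{sec:perfect}

In this section shares lie in $\ZZ_q$, and $Q=q-1$. Both parts of Theorem~\ref{thm:perfect} come from the following lemma.

\begin{lemma}\label{lem:radial}
Let $q\geq256$, $1\leq k\leq d<N$, and $\theta,\omega\in(0,1)$, with $\omega^3q^{N/4}>2$. Let $P$ be a real polynomial of degree at most $d$ with $P(0)=1$, and put
\[
\eta=\sum_{j\geq1}|P(-j)|\theta^j+\Big(\frac1\omega\sum_{j\geq1}P(j)^2(Q\theta)^{-j}\Big)^{1/2}.
\]
Then a one-bit secret can be shared over $\ZZ_q$ with $t=N-d-1$, $r=N-k$, perfect privacy, and reconstruction error at most $3\omega q^k+4\eta$.
\end{lemma}

\begin{proof}
We may assume $3\omega q^k+4\eta<1$. For $f\colon\ZZ_q^N\to\mathbb R$ and $E\subseteq[N]$, let $\Sigma_Ef$ be the function obtained by summing out the coordinates in $E$. All norms below are unnormalized $\ell_1$ norms.

Suppose that $f\neq0$ and that $\Sigma_Ef=0$ whenever $|E|=d+1$. Share the secrets $0$ and $1$ according to the positive and negative parts of $2f/\|f\|$. These are probability distributions with equal marginals on any $N-d-1$ coordinates, so privacy is perfect. When the shares in $E$ are missing, decode by the sign of $\Sigma_Ef$. The error probabilities for the two secrets then sum to
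\begin{equation}\label{eq:ratio}
1-\|\Sigma_Ef\|/\|f\|.
\end{equation}
It remains to find such an $f$ for which (\ref{eq:ratio}) is small whenever $|E|=k$.

Let $V_i=\binom NiQ^i$ be the size of a Hamming sphere of radius $i$. Let $m$ maximize $\binom Nm\theta^m$. Then $m\leq N/2$, and
\begin{equation}\label{eq:spheres}
V_{m+j}\leq V_m(Q/\theta)^j\quad\text{for }-m\leq j\leq N-m.
\end{equation}
Write $|v|$ for the Hamming weight of $v$, and define
\[
\psi(v)=P(|v|-m)\,(-Q)^{m-|v|}.
\]
If $|E|=d+1$ and the coordinates outside $E$ have weight $i$, then
\[
\Sigma_E\psi=(-Q)^{m-i}\sum_{j=0}^{d+1}(-1)^j\binom{d+1}jP(i+j-m)=0,
\]
because $\deg P\leq d$.

Put $p=\omega/V_m$. Independently for each $c\in\ZZ_q^N$, let $\sigma_c$ equal $1$ or $-1$ with probability $p/2$ each, and $0$ otherwise. Define
\[
f(x)=\sum_c\sigma_c\,\psi(x-c).
\]
This function has the required vanishing marginals for every choice of $\sigma$. Write $f=f_{\rm in}+f_0+f_{\rm out}$, according to whether $|x-c|$ is less than, equal to, or greater than $m$. For each $x$, (\ref{eq:spheres}) gives
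\[
\EE|f_{\rm in}(x)|\leq\omega\sum_{j\geq1}|P(-j)|\theta^j,\qquad
\EE f_{\rm out}(x)^2\leq\omega\sum_{j\geq1}P(j)^2(Q\theta)^{-j}.
\]
The second bound uses that the $\sigma_c$ are independent and centered. Put $\Phi=\omega q^N$. By Cauchy--Schwarz and Markov's inequality,
\begin{equation}\label{eq:perturb}
\|f-f_0\|\leq2\eta\Phi\quad\text{with probability at least }1/2.
\end{equation}

Next consider $Y_E=\|\Sigma_Ef_0\|$. Clearly $\EE Y_\emptyset\leq\Phi$. For $|E|=k$, each value of $\Sigma_Ef_0$ has the form $\sum_c\sigma_cn_c$, with nonnegative integers $n_c$ that sum to $q^kV_m$. At most $q^kV_m$ of the $n_c$ are nonzero. Counting only the outcomes in which exactly one term is nonzero, we get
\[
\EE\Big|\sum_c\sigma_cn_c\Big|\geq\sum_cpn_c(1-pq^kV_m)=\omega q^k(1-\omega q^k).
\]
Hence $\EE Y_E\geq(1-\omega q^k)\Phi$.

Changing $\sigma_c$ to $\sigma'_c$ changes any $Y_E$ by at most $|\sigma_c-\sigma'_c|V_m$. By the Efron--Stein inequality, $\mathrm{Var}\,Y_E\leq q^NpV_m^2=\Phi V_m$. Chebyshev's inequality and $V_m\leq2^Nq^{N/2}$ now give
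\[
\Pr\big[\,|Y_E-\EE Y_E|>\omega\Phi\text{ for some }E\,\big]\leq\frac{2^NV_m}{\omega^3q^N}\leq\frac1{\omega^3q^{N/4}}<\frac12.
\]
Together with (\ref{eq:perturb}), this gives a choice of $\sigma$ for which
\[
\|f\|\leq(1+\omega+2\eta)\Phi,\qquad\|\Sigma_Ef\|\geq(1-\omega q^k-\omega-2\eta)\Phi>0\quad\text{for all }|E|=k.
\]
For this choice, (\ref{eq:ratio}) is at most $3\omega q^k+4\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
\emph{Part 2.} Take $q=2^{32}$, $\theta=Q^{-1/2}$, $\omega=q^{-2k}$, $d=32k$, and
\[
P(j)=\prod_{i=1}^{16k}(1-j^2/i^2).
\]
This polynomial is even and vanishes at $1,\dots,16k$. For $j>16k$, we have $|P(j)|=\binom{j-1}{16k}\binom{j+16k}{16k}\leq8^j$. Both series in the definition of $\eta$ are thus at most $\sum_{j>16k}(64\theta)^j\leq q^{-4k}$, and so $\eta\leq2q^{-k}$. Also $\omega^3q^{N/4}\geq q^{2k}>2$. Lemma~\ref{lem:radial} gives error at most $11q^{-k}\leq2^{-k}$.

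\emph{Part 1.} Put $k=N-r$. In view of Lemma~\ref{lem:points}, it suffices to achieve share size $O(\log((k+1)/\delta))$. For $k=0$, use additive sharing.

For $k=1$ and $N\geq16$, apply Lemma~\ref{lem:radial} with
\[
d=1,\qquad P(j)=1-j,\qquad\theta=q^{-1/4},\qquad\omega=q^{-5/4}.
\]
The first series is $O(q^{-1/4})$. Since $P(1)=0$, the second is $O(q^{-3/2})$. The error is therefore $O(q^{-1/8})$, so a power of two $q=\mathrm{poly}(1/\delta)$ suffices. For $N<16$, use Shamir's scheme.

For general $k$, let $B$ be the least power of two with $B\geq k^2/\delta$. If $N\leq16B^2$, use Shamir's scheme. Otherwise the dealer partitions the players into groups with a pairwise independent hash function $[N]\to[B]$ that has a seed of $2\lceil\log N\rceil$ bits. Each seed bit is given to $k+1$ players. Since $N>16B^2$, no player needs to hold more than one such bit. Let $B'$ be the number of nonempty groups. The dealer writes the secret as a uniformly random sum of the following bits, and shares them independently.
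\begin{itemize}
\item There is one bit for each group with at least two members. It is shared inside the group by the scheme for $k=1$, with error $\delta/(2B)$. (In a group of two, both members receive the bit.)
\item If $B'>k$, there is one more bit. It is shared among the $B'$ groups by Shamir's scheme with reconstruction threshold $B'-k$. Each group's share is split additively among its members.
\end{itemize}
The share size is $O(\log(B/\delta))$.

Fix the hash function, and suppose that $k+1$ players are missing. If two of them are in the same group, that group's bit is perfectly hidden. Otherwise they meet $k+1$ groups, and the last bit is perfectly hidden. In either case the secret is perfectly hidden.

If a fixed set of $k$ players is missing, the others recover the seed and, if it is present, the last bit. The missing players lie in distinct groups except with probability $\delta/2$. In that case, all the group bits are recovered except with probability $\delta/2$.
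\end{proof}

\section{Conclusion}\label{sec:conclusion}

For linear thresholds and small statistical errors, the trade-off between share size and gap is governed by the secret length and the error, and neither quantity needs to grow with the number of players. For exact thresholds with $N-t\geq\sqrt N$, we determined the optimal share size up to a constant factor, and adaptivity does not change its order.

Several questions remain open. Our explicit scheme uses a separate part of each share for control information, and we do not know how to obtain gap $O(\ell+\log(1/\eps))$ explicitly with one-bit shares. Our constructions in Lemmas~\ref{lem:list} and~\ref{lem:radial} are not efficient. The bounds of Theorem~\ref{thm:all} differ when $\log(N-t)$ is much smaller than both $\log N$ and $\log(1/\eps)$. Finally, we do not know whether the majority threshold admits perfect privacy, small constant reconstruction error, and shares of $o(\log N)$ bits.

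\end{document}
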